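# Conditional weak ontic necessity with an unbounded future tense is not recursively axiomatizable

Claude

*Autonomous unpublished manuscript*

**Abstract.** In Ju's theory of "if …, then … should …", the antecedent updates a finite context of ordered defaults, and the consequent is evaluated in the new context. We add "sometime in the future" to this theory. The resulting logic is not recursively axiomatizable over any class of linear flows of time whose sizes have no finite bound. On branching-time trees, the choice of update rule hardly matters. Assume only that there is a context of ignorance, and that supposing an undecided proposition just narrows what is expected. Then the logic encodes existential second-order logic, and validity is $\Pi^1_1$-hard. For contexts that are finite sequences of defaults, we find the exact complexity with "until" and "since". Validity is $\Pi^1_1$-complete on all trees and $\Pi^1_2$-complete on finitely branching trees, already at nesting depth two. In contrast, on all trees, both the flat fragment and the full ordering semantics with finitely many ranks are EXPSPACE-complete.

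**Keywords:** Conditional weak ontic necessity; Context update; Ramsey's Test; Branching time; Axiomatizability

## 1 Introduction

### 1.1 Conditional weak ontic necessity

The word "should" can report what is expected of the world, whether or not the world complies. Here is a conditional example.

(1) *If the bridge had been closed, the town **should** be out of fuel now.*

Ju [Ju22a] analyzes such sentences by *context update*, in the spirit of Ramsey [Ram29] and Veltman [Vel05]. A context is a finite system of ordered defaults. To evaluate (1), we add its antecedent as the strongest default, and inspect the possibilities that are then expected.

The main rival is *ordering semantics* [Lew73], which inspects the best possibilities satisfying the antecedent but changes no context. Without time, the two are technically close. When contexts are sequences of defaults, unnested conditionals are evaluated by a ranking, and nested conditionals can be effectively reduced to unnested ones [Ju22a, Theorem 3].

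### 1.2 Conditionals and time

Ju motivates the theory by expected futures, but its models describe a single instant. The problem left at the end of [Ju22a] is to bring in time.

Ju has given axiomatized branching-time logics for the unconditional necessities [Ju22b], for conditional weak necessity [Ju24a], and for conditional strong necessity [Ju24b]. (We know [Ju24a] only from its abstract.) Their temporal operators are "at the next instant" and "at the last instant". The logic of temporal conditionals in [JGG18] is similarly restricted. These operators do not suffice for the following sentence.

(2) *If the bridge were closed today, there would come a day on which the town **should** be out of fuel.*

Here an unbounded tense stands between "if" and "should". Is there a complete axiomatic theory of such sentences? Can context update still be reduced to an ordering?

### 1.3 Our work

We answer both questions negatively, and we locate the cause.

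1. With the future tense, every update rule meeting two weak conditions encodes existential second-order logic over the future instants (Theorem 1). So validity on trees is $\Pi^1_1$-hard.
2. With Ju's finite contexts, no class of flows of time gives a recursively axiomatizable logic, unless their sizes have a finite bound (Theorem 2).
3. With sequences as contexts, validity is $\Pi^1_1$-complete on trees and $\Pi^1_2$-complete on finitely branching trees (Theorem 3).
4. With the same sequences, on the class of all trees, ordering semantics is EXPSPACE-complete. So is update semantics, if only "next" and "last" may serve as tenses between nested conditionals (Theorems 4 and 5).

Section 2 explains the idea. Section 3 defines the logic and states the negative results. Section 4 compares it with ordering semantics and with other limitative results. Section 5 concludes. The main proofs are in Appendix A.

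## 2 Our approach to conditionals in time

Following [Ju22b, Ju24b], we let defaults be sets of timelines. To suppose $p$ at an instant $s$ is to update with the set of timelines on which $p$ holds at $s$.

This set stays in the context when a tense takes us to a later instant $s'$. There we can ask whether some expected timeline has $q$. In effect we ask whether one timeline has $p$ at $s$ and $q$ at $s'$. So the context remembers an instant, and the language can talk about relations between instants.

Now suppose that each expected timeline makes each of $p_1,\dots,p_n$ true exactly once. Then a timeline is a row of $n$ instants, and the expected timelines form a table. Successive suppositions select the rows with given entries. We will use them to say that some columns take all possible values, and that some columns determine another. This is enough to describe arbitrary functions on time.

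In ordering semantics, nothing is remembered. At each instant it is enough to know the best rank of each kind of timeline. This will give a decision procedure.

## 3 A temporal logic for conditional weak ontic necessity

### 3.1 Languages

**Definition 1 (Languages).** Let $p$ range over a countably infinite set of atoms. *Tense formulas* $\alpha$ and the formulas $\phi$ of the language $\Phi$ are given by

$$\alpha ::= p\mid\bot\mid\neg\alpha\mid(\alpha\land\alpha)\mid(\alpha\,\mathsf U\,\alpha)\mid(\alpha\,\mathsf S\,\alpha),$$
$$\phi ::= p\mid\bot\mid\neg\phi\mid(\phi\land\phi)\mid(\phi\,\mathsf U\,\phi)\mid(\phi\,\mathsf S\,\phi)\mid[\alpha]\phi .$$

We read $[\alpha]\phi$ as "if $\alpha$, then it should be that $\phi$". We use these abbreviations:

- $\mathsf F\phi=\top\,\mathsf U\,\phi$, $\mathsf P\phi=\top\,\mathsf S\,\phi$ and $\mathsf G\phi=\neg\mathsf F\neg\phi$;
- $\mathsf F^+\phi=\phi\lor\mathsf F\phi$ and $\mathsf G^+\phi=\phi\land\mathsf G\phi$;
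- $\mathsf X\phi=\bot\,\mathsf U\,\phi$ and $\mathsf Y\phi=\bot\,\mathsf S\,\phi$;
- $\langle\alpha\rangle\phi=\neg[\alpha]\neg\phi$, $\Box\phi=[\top]\phi$, $\Diamond\phi=\langle\top\rangle\phi$ and $\mathbf A\alpha=[\neg\alpha]\bot$.

Sentence (2) has the form $[p]\mathsf F\Box q$. The *depth* of a formula is its nesting depth of conditionals. A formula is *flat* if its depth is at most one. The fragment $\Phi_{\mathsf F}$ has $\mathsf F$ as its only primitive tense and has only propositional antecedents.

### 3.2 Semantic settings

#### 3.2.1 Models

**Definition 2 (Models).** A *flow* is a nonempty strict linear order $(T,<)$. A *model over $T$* is a pair $M=(W,V)$, where $W$ is a nonempty set of *timelines* and $V(p)\subseteq W\times T$ for every atom $p$.

Take a rooted tree of height $\omega$ without leaves, whose nodes are labeled by sets of atoms. Its infinite branches form a model over $\mathbb N$. We call such models, and their isomorphic copies, *tree models*. These are the models of [Ju22b, Ju24b]. A tree model is *finitely branching* if it comes from a finitely branching tree.

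**Fact 1.** A model over $\mathbb N$ is a tree model if and only if all its timelines agree on the atoms at instant $0$.

For the less immediate direction, attach one separate line for each timeline to a common root.

#### 3.2.2 Contexts and their update

**Definition 3 (Update systems).** An *update system* assigns a set of *contexts* to every nonempty set $W$. Every context $C$ has an *expected set* $\|C\|\subseteq W$ and, for every $D\subseteq W$, an *update* $C\oplus D$, which is again a context.

Say that $D$ *splits* $H$ if $H\cap D$ and $H\setminus D$ are both nonempty. The system is *Ramseyan* if, for every $W$:

- **(R1)** some context $C$ has $\|C\oplus W\|=W$;
- **(R2)** if $D$ splits $\|C\|$, then $\|C\oplus D\|=\|C\|\cap D$.

(R1) provides a context of ignorance. (R2) concerns the case that Ramsey himself considered, in which one is in doubt about the antecedent. Nothing is assumed about antecedents that contradict the context.

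Many systems are Ramseyan. One is plain intersection, as in [Ju24b]. So is every policy of iterated belief revision that admits a state of ignorance and obeys the inclusion and vacuity postulates of [AGM85].

**Definition 4 (Ju's systems [Ju22a]).** Call subsets of $W$ *defaults*.

- In $\mathsf{Seq}$, a context is a nonempty finite sequence $C=(D_0,\dots,D_n)$ of defaults. Its expected set is the last nonempty set among $D_0,\ D_0\cap D_1,\ \dots,\ D_0\cap\dots\cap D_n$, or $\emptyset$ if there is none. The update $C\oplus D$ is the sequence $D;C$.
- In $\mathsf{Ord}$, a context $C$ is a finite set of defaults with a strict partial order. Level $0$ consists of the maximal defaults, level $1$ of the maximal remaining ones, and so on. Let $\widehat C$ be the sequence of the intersections of the levels, or $(W)$ if there are no defaults. Then $\|C\|=\|\widehat C\|$. The update $C\oplus D$ removes $D$, if present, and puts it above all other defaults.

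In both systems, $\|C\oplus D\|$ is a subset of $D$, and it is nonempty if $D$ is.

**Lemma 1.** $\mathsf{Seq}$ and $\mathsf{Ord}$ are Ramseyan.

This is proved in Section A.1.

For $C=(D_0,\dots,D_n)$, let the *rank* of $w$ be the number of $k\le n$ with $w\notin D_0\cap\dots\cap D_k$. Let $\min(D)$ be the set of elements of $D$ of least rank. The next fact follows directly from the definitions.

**Fact 2.**

1. Let $E_0,\dots,E_d\subseteq W$ and $Z_i=E_0\cap\dots\cap E_i$. If $Z_d\ne\emptyset$, then $\|E_0;\dots;E_d;C\|=\min(Z_d)$. Otherwise this set is the last nonempty $Z_i$, or $\emptyset$ if there is none.
2. Every $r:W\to\{0,\dots,n\}$ is the rank function of the context with $D_k=\{w\mid r(w)\le n-k\}$.

### 3.3 Semantics

**Definition 5 (Semantics).** Fix an update system and a model $M$, which we omit from the notation. An atom $p$ is true at $(C,w,t)$ if $(w,t)\in V(p)$. The Boolean clauses are the usual ones. Further:

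- $C,w,t\Vdash\phi\,\mathsf U\,\psi$ iff there is $s>t$ with $C,w,s\Vdash\psi$ and $C,w,s'\Vdash\phi$ whenever $t<s'<s$. The clause for $\mathsf S$ is the mirror image.
- $C,w,t\Vdash[\alpha]\phi$ iff $C\oplus|\alpha|_t,\,u,\,t\Vdash\phi$ for all $u\in\|C\oplus|\alpha|_t\|$.

Here $|\alpha|_t$ is the set of timelines on which $\alpha$ is true at $t$. It does not depend on the context. A formula is *valid* on a class of models if it is true at all their contexts, timelines and instants.

### 3.4 Remarks

Over a one-instant flow, $\mathsf{Seq}$ and $\mathsf{Ord}$ give the two semantics of [Ju22a]. Over $\mathbb N$, the formula $[\mathsf X\alpha]\mathsf X\phi\leftrightarrow\mathsf X[\alpha]\phi$ is valid. It links today's conditional about tomorrow to tomorrow's conditional about the present, which is the kind of connection that Ju wanted to capture.

We treat $\mathsf{Seq}$ and $\mathsf{Ord}$ separately because, contrary to [Ju22a, Theorem 2], their validities differ. By Fact 2, $(\Box p\land\Box q)\to[p]q$ is valid for $\mathsf{Seq}$. Now let $W=\{1,2,3\}$, $|p|=\{1,2\}$ and $|q|=\{1\}$. Take the defaults $|p|$, $|q|$ and $\{2\}$, with $|p|$ above $\{2\}$ and no other comparisons. Then $\|C\oplus W\|=\{1\}$ and $\|C\oplus|p|\|=\{1,2\}$. So the formula fails for $\mathsf{Ord}$. Our proofs use no theorem of [Ju22a].

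### 3.5 Expressivity

An *existential second-order sentence* is a first-order sentence preceded by existential quantifiers over relations and functions of any arities. We write $T_{\ge t}$ for the order $\{s\in T\mid s\ge t\}$.

**Theorem 1.** From every existential second-order sentence $\Sigma$ in the language of order, one can compute $\theta\in\Phi_{\mathsf F}$ with the following property. For every Ramseyan system, every flow $T$ and every instant $t$ that is not the last one,

$$\theta\text{ is true at }t\text{ for some model over }T\text{, context and timeline}\iff T_{\ge t}\models\Sigma .$$

If this is required only when $T_{\ge t}$ is infinite, then $\theta$ can be chosen of depth at most three, and for $\mathsf{Seq}$ of depth at most two.

The proof is given in Section A.1.

**Corollary 1.** Fix any Ramseyan system.

1. Validity of $\Phi_{\mathsf F}$-formulas on tree models is $\Pi^1_1$-hard.
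2. There is an explicit $\Phi_{\mathsf F}$-formula that is satisfiable over $(\mathbb R,<)$ if and only if the Continuum Hypothesis holds.

*Proof.* 1. Addition and multiplication can be existentially quantified together with their recursion equations. So existential second-order truth in $(\mathbb N,<)$ is $\Sigma^1_1$-hard. A formula without $\mathsf S$ that is satisfiable over $\mathbb N$ is satisfiable in a tree model: prefix an instant at which all atoms are false, and use Fact 1.

2. Let $\Sigma$ say that there are a set $N$, a linear order $\prec$ of the domain and a function $g$ such that every element of $N$ has an immediate $<$-successor within $N$, and $y\prec x$ implies $y=g(x,z)$ for some $z\in N$. Such a set $N$ of reals is countable, and it can be infinite. So $\Sigma$ holds in $\mathbb R_{\ge t}$ exactly when the continuum has a linear order in which every element has countably many predecessors. In such an order, any subset of size $\aleph_1$ is cofinal, so the order has size at most $\aleph_1$. Conversely, $\omega_1$ is such an order. ∎

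### 3.6 Axiomatizability

One might hope to recover axiomatizability by using rational time, or by allowing all flows. For Ju's contexts, this does not help. Call a class of flows *bounded* if, for some natural number $n$, all its members have at most $n$ instants.

**Theorem 2.** Let $\mathcal K$ be a class of flows.

1. If $\mathcal K$ is not bounded, then for both $\mathsf{Seq}$ and $\mathsf{Ord}$, the set of $\Phi_{\mathsf F}$-formulas valid over $\mathcal K$ is not recursively enumerable.
2. If $\mathcal K$ is bounded, then for $\mathsf{Seq}$, validity of $\Phi$-formulas over $\mathcal K$ is decidable.

**Theorem 3.** For $\mathsf{Seq}$, validity of $\Phi$-formulas is

1. $\Pi^1_1$-complete on tree models;
2. $\Pi^1_2$-complete on finitely branching tree models.

Both lower bounds hold for formulas of depth at most two.

Both theorems are proved in Section A.2. A recursively presented calculus with $\omega$-rules has a $\Pi^1_1$ set of theorems. So on finitely branching trees, not even such a calculus can be sound and complete.

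## 4 Comparisons

### 4.1 Technical comparisons to ordering semantics

We now keep the models and the sequences of defaults, and drop only the change of context.

**Definition 6 (Ordering semantics).** The language $\Phi_\rhd$ is built freely from atoms, Boolean connectives, $\mathsf U$, $\mathsf S$ and a binary connective $\rhd$. For a context $C$ of $\mathsf{Seq}$,

$$C,w,t\Vdash\phi\rhd\psi\iff C,u,t\Vdash\psi\text{ for all }u\in\min(\{v\mid C,v,t\Vdash\phi\}).$$

In this language, $\mathbf A\phi$ abbreviates $\neg\phi\rhd\bot$.

This is Lewis's semantics with one finite system of spheres of timelines. The number of spheres is not bounded in advance. For tense formulas $\alpha$ and $\beta$, the formulas $\alpha\rhd\beta$ and $[\alpha]\beta$ are equivalent.

**Theorem 4.** Validity of $\Phi_\rhd$-formulas on tree models is EXPSPACE-complete.

**Definition 7 (Tame formulas).** A formula of $\Phi$ is *tame* if every tense operator that lies in the scope of a conditional, and has a conditional in its own scope, is $\mathsf X$ or $\mathsf Y$.

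All flat formulas are tame. So are all formulas whose only tenses are $\mathsf X$ and $\mathsf Y$. Sentence (2) is not.

**Theorem 5.** For $\mathsf{Seq}$, validity of tame formulas on tree models is EXPSPACE-complete. The same holds for flat formulas.

Section A.3 contains the proofs. Together with Theorem 3, they show that Ju's reduction of nested conditionals cannot be extended to $\Phi$.

**Corollary 2.** For $\mathsf{Seq}$, no computable map from $\Phi$ to the tame formulas, or to $\Phi_\rhd$, preserves and reflects validity on tree models.

### 4.2 Comparisons to other limitative results

Gärdenfors [Gär86] showed that Ramsey's Test and a preservation principle lead to triviality when conditionals belong to the belief sets being preserved. Update semantics escapes this, since conditionals need not survive an update. Theorem 1 starts from similar premises and shows that the escape has a computational price once unbounded tense is present.

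Kocurek, Walsh and Weiss [KWW26] proved that the first-order logic of Stalnaker's conditional is not recursively axiomatizable. They use the well-foundedness of the ordering of worlds. Our use of the finiteness of contexts in Theorem 2 is similar in spirit. However, our language is propositional, and Theorem 1 assumes no ordering.

High undecidability is known for other logics of sets of timelines, such as HyperLTL [FKTZ23] and team temporal logic with Boolean negation [Lüc20]. The former has several timeline variables. The latter quantifies over arbitrary divisions of a set of timelines. Our language has neither device.

Some of our tools are borrowed. The representation of functions by tables comes from dependence logic [Vää07]. The decision procedure combines the quasimodels of [HWZ00] with the order abstraction used for constraint temporal logic [DD07]. The new steps are the description of tables by suppositions, the use of limit timelines in Theorem 3, and the local treatment of ranks in Lemma 5.

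## 5 Looking backward and forward

Without time, Ju's update of sequences reduces to an ordering. With an unbounded future tense, the two come far apart: on trees, the ordering gives a decidable logic, while every Ramseyan update gives a logic with no recursive axiomatization. For sequences, the difference arises only when such a tense separates two conditionals.

We have not determined the complexity of ordering semantics on finitely branching trees or over dense flows. We have also not given upper bounds for $\mathsf{Ord}$, or explicit axioms for the tame fragment.

## A Proofs

### A.1 Proofs about expressivity

*Proof of Lemma 1.* For (R1), take the context whose only default is $W$. For (R2), assume that $D$ splits $\|C\|$.

In $\mathsf{Seq}$, let $k$ be greatest with $D_0\cap\dots\cap D_k\neq\emptyset$. This intersection is $\|C\|$. It meets $D$, and adding $D_{k+1}$, if it exists, makes it empty. So $\|D;C\|=D\cap\|C\|$.

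In $\mathsf{Ord}$, if $D$ is not a default of $C$, then $\|C\oplus D\|=\|D;\widehat C\|$, and the same argument applies. Otherwise, let $D$ have level $j$, and let $k$ be greatest such that the levels $0,\dots,k$ have a nonempty intersection. Since $D\not\supseteq\|C\|$, we have $j>k$.

The level of a default is the size of a longest chain strictly above it. So removing $D$ affects only defaults of level greater than $j$, and lowers their levels by at most one. Hence the levels $0,\dots,k$ are unchanged, and level $k+1$ keeps all its members other than $D$. The new levels $0,\dots,k+1$ therefore have no common element in $D$. So $\|C\oplus D\|=D\cap\|C\|$. ∎

#### A.1.1 From sentences to tables

**Definition 8 (Tables).** A *specification* $\mathcal S$ consists of:

- variables $x_1,\dots,x_n$, called *columns*;
- a quantifier-free formula $\psi$ about them, using only $<$ and $=$;
- a finite list of nonempty sets of columns, called *free sets*;
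- a finite list of *dependencies* $J\to x$, where $J$ is a free set and $x$ is a column.

We require that $\{x_1\}$ is free and that $\{x_1\}\to x_2$ is a dependency.

A *table* for $\mathcal S$ over a linear order $I$ is a set $R\subseteq I^n$ of *rows* such that:

- every row satisfies $\psi$;
- the projection of $R$ onto each free set $J$ is all of $I^J$;
- for each dependency $J\to x$, rows that agree on $J$ agree on $x$.

So the first two columns of $R$ form the graph of a function $f_R:I\to I$.

We call $\mathcal S$ *narrow* if its free sets have at most two elements and the left sides of its dependencies are singletons.

**Lemma 2.** Let $\Sigma$ be an existential second-order sentence about $<$ and a unary function symbol $f$. One can compute a specification $\mathcal S$ such that, for every linear order $I$ with at least two elements,

$$\{f_R\mid R\text{ is a table for }\mathcal S\text{ over }I\}=\{f\mid (I,<,f)\models\Sigma\}.$$

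One can also compute a narrow specification for which this holds for every infinite $I$.

*Proof.* Replace each quantified relation by an equation between two new functions. This is possible since $|I|\ge2$. Skolemize, using a vacuous universal quantifier to avoid constants. We get $\exists\bar g\,\forall\bar v\,\chi$, with $\chi$ quantifier-free.

Let $e_1,\dots,e_m$ be the terms and subterms of $\chi$ that are not variables, and let $\bar s_i$ be the tuple of arguments of $e_i$. Adding a trivial conjunct if needed, assume that $e_1$ has the head $f$.

The columns are $\bar v$ and, for each $i$, a fresh tuple $\bar z_i$ as long as $\bar s_i$ and a fresh variable $y_i$. We take $\bar z_1$ and $y_1$ as the first two columns. Write a star for the replacement of each outermost term $e_i$ by $y_i$. Let $\psi$ be

$$\Big(\big(\bigwedge_i\bar z_i=\bar s_i^{\,*}\big)\to\chi^*\Big)\ \land\bigwedge_{e_i,\,e_j\text{ have the same head}}(\bar z_i=\bar z_j\to y_i=y_j).$$

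The free sets are each $\bar z_i$, and the union of $\bar v$ with all the $\bar z_i$. The dependencies are $\bar z_i\to y_i$.

In a table, $y_i$ is a total function of $\bar z_i$. The tuples $\bar z_i$ vary independently, so the second conjunct makes these functions equal when the heads are equal. This interprets the function symbols, and $f$ is interpreted by $f_R$. Given values for $\bar v$, choose a row with these values in which each $\bar z_i$ has the value of $\bar s_i$. Then each $y_i$ has the value of $e_i$, and the first conjunct gives $\chi$.

Conversely, given functions satisfying $\forall\bar v\,\chi$, take all rows in which each $y_i$ is the value of the head of $e_i$ at $\bar z_i$. If a row satisfies the premise of the first conjunct, then by induction on terms each $y_i$ has the value of $e_i$. So these rows form a table.

Now we make the specification narrow. Let $J$ be a free set containing distinct columns $y$ and $z$. Add:

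- new columns $u,u',y',z'$;
- the free sets $\{y,z\}$, $\{u\}$, $\{u'\}$ and $\{u,u'\}$;
- the dependencies $u\to y$, $u\to z$, $u'\to y'$ and $u'\to z'$;
- the conjunct $u=u'\leftrightarrow(y=y'\land z=z')$.

These additions give functions $\pi,\pi':I\to I^2$ with $(y,z)=\pi(u)$ and $(y',z')=\pi'(u')$ in every row. As $\{u,u'\}$ is free, the new conjunct implies that $\pi=\pi'$ and that $\pi$ is injective. As $\{y,z\}$ is free, $\pi$ is surjective. So, keeping the additions, we may replace the entry $J$ by $(J\setminus\{y,z\})\cup\{u\}$, both as a free set and as a left side of dependencies. This does not change the tables.

Every new table projects to an old one. If $I$ is infinite, every old table extends to a new one. Indeed, choose a bijection $\pi:I\to I^2$, put $u=\pi^{-1}(y,z)$, and combine each row with every value of $u'$ and with $(y',z')=\pi(u')$.

Repeat this step until each original free set has shrunk to a singleton. The result is narrow. ∎

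#### A.1.2 From tables to conditionals

Fix a Ramseyan system, a specification $\mathcal S$, a model over $T$ and an instant $t_0$. Let $I=T_{\ge t_0}$. We use the atoms $p_1,\dots,p_n$ and $c$.

Obtain $\psi^\circ$ from $\psi$ by replacing $x_i=x_j$ with $\mathsf F^+(p_i\land p_j)$, and $x_i<x_j$ with $\mathsf F^+(p_i\land\mathsf Fp_j)$. Put

$$\lambda=(\mathsf G^+c\lor\mathsf G^+\neg c)\land\bigwedge_i\big(\mathsf F^+p_i\land\mathsf G^+(p_i\to\mathsf G\neg p_i)\big)\land\psi^\circ .$$

Call a timeline *good* if it satisfies $\lambda$ at $t_0$. On a good timeline, $c$ has a constant value throughout $I$, which we call its *color*. Each $p_i$ is true at exactly one instant of $I$. These instants form the *row* of the timeline, and the row satisfies $\psi$. A set of good timelines is *mixed* if it contains both colors.

The colors serve two purposes. They let us inspect an expected set using only updates that split it. They also let one supposition impose different conditions on two timelines.

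For propositional $\alpha$, define

$$\begin{aligned}
\mathrm{Both}(\alpha)&=\langle c\rangle\alpha\land\langle\neg c\rangle\alpha,\\
\mathrm{Sure}(\alpha)&=[c]\alpha\land[\neg c]\alpha,\\
\alpha\star\chi&=\mathrm{Both}(\alpha)\land(\mathrm{Sure}(\alpha)\to\chi)\land(\neg\mathrm{Sure}(\alpha)\to[\alpha]\chi),\\
\mathrm{All}(\alpha)&=\mathsf G^+\mathrm{Both}(\alpha),\\
\mathrm{All}(\alpha_1,\dots,\alpha_d)&=\mathsf G^+\big(\alpha_1\star\mathrm{All}(\alpha_2,\dots,\alpha_d)\big)\qquad(d>1).
\end{aligned}$$

Define $\mathrm{Some}$ by the same recursion as $\mathrm{All}$, with $\mathsf F^+$ in place of $\mathsf G^+$. With $d$ arguments, both have depth $d$.

**Lemma 3.** Let $H=\|C\|$ be a mixed set of good timelines, let $t\in I$, and let $w$ be any timeline. Then $\mathrm{All}(\alpha_1,\dots,\alpha_d)$ is true at $(C,w,t)$ if and only if

$$H\cap|\alpha_1|_{t_1}\cap\dots\cap|\alpha_d|_{t_d}$$

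is mixed for all $t_1,\dots,t_d$ with $t\le t_1\le\dots\le t_d$. The same holds for $\mathrm{Some}$, with "some" in place of "all".

*Proof.* Let $s\in I$ and $Z=H\cap|\alpha|_s$. The sets $|c|_s$ and $|\neg c|_s$ split $H$. By (R2), $\mathrm{Both}(\alpha)$ is true at $s$ iff $Z$ is mixed, and $\mathrm{Sure}(\alpha)$ is true at $s$ iff $Z=H$. This settles the case $d=1$.

Assume that $Z$ is mixed. If $Z=H$, then $\alpha\star\chi$ evaluates $\chi$ in $C$. Otherwise it evaluates $\chi$ in $C\oplus|\alpha|_s$, and $|\alpha|_s$ splits $H$. In either case, $\chi$ is evaluated at $s$ in a context whose expected set is $Z$.

So the induction hypothesis applies, with $Z$ and $s$ in place of $H$ and $t$. The condition that it gives does not depend on the timeline. It remains to note that if a subset of $Z$ is mixed, then so is $Z$. ∎

Let $\mu$ be the conjunction of the following formulas:

- $\mathrm{All}(\bar\alpha)$, for each free set $J$ and each ordering $\bar\alpha$ of the atoms $p_i$ with $x_i\in J$;
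- $\neg\mathrm{Some}(\bar\alpha)$, for each dependency $J\to x_j$ and each ordering $\bar\alpha$ of the atoms $p_i$ with $x_i\in J$ together with the formula $c\leftrightarrow p_j$.

Put

$$\theta_{\mathcal S}=\mathsf F\top\land\Diamond c\land\Diamond\neg c\land\Box\lambda\land\Box\mu .$$

**Lemma 4.** Let $H=\|C\oplus W\|$.

1. Assume $C,w,t_0\Vdash\theta_{\mathcal S}$. Then $|I|\ge2$, the timelines in $H$ are good, and their rows form a table. Moreover, every value of $x_1$ occurs in $H$ in both colors.
2. Assume that $|I|\ge 2$, that the timelines in $H$ are good, that their rows form a table, and that every row occurs in both colors. Then $C,w,t_0\Vdash\theta_{\mathcal S}$.

*Proof.* In both cases $H$ is a mixed set of good timelines, so Lemma 3 applies to $C\oplus W$. Every tuple of instants is nondecreasing in some ordering. Hence $\Box\mu$ says exactly the following.

(i) For every free set $J$, each assignment of values to $J$ occurs in $H$ in both colors.

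(ii) For every dependency $J\to x_j$ and every $s\in I$, no $c$-timeline in $H$ with $x_j=s$ agrees on $J$ with a $\neg c$-timeline in $H$ with $x_j\ne s$.

Item 2 follows at once. For item 1, (ii) says that timelines of opposite colors that agree on $J$ agree on $x_j$. Two timelines of the same color that agree on $J$ can both be compared with one of the opposite color, which exists by (i). So they agree on $x_j$ too. ∎

*Proof of Theorem 1.* Apply Lemma 2 to $\Sigma$, in which $f$ does not occur, and take $\theta=\theta_{\mathcal S}$ and $t_0=t$. If $\theta$ is true at $t$, there is a table over $T_{\ge t}$ by Lemma 4. So $T_{\ge t}\models\Sigma$.

Conversely, let $R$ be a table. Let $W=R\times\{0,1\}$, and give each timeline the indicated row and color. Choose $C$ by (R1). By Lemma 4, $\theta$ is true at $t$.

For infinite $T_{\ge t}$, take $\mathcal S$ narrow. Then $\mu$ has depth at most two, and $\theta$ has depth at most three. In $\mathsf{Seq}$, the contexts $C$ and $W;C$ give the same ranks, so they satisfy the same formulas by Fact 2. Also $\|W;C\|\ne\emptyset$, and the truth of $\mu$ does not depend on the timeline. So $\Box\mu$ can be replaced by $\mu$. ∎

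### A.2 Proofs about axiomatizability

#### A.2.1 Arbitrary classes of flows

*Proof of Theorem 2.* 1. By Trakhtenbrot's theorem [Tra50], the set of relational first-order sentences without a finite model is not recursively enumerable. Given a relational sentence $\sigma$, let $\Sigma$ say that the fixed points of $f$ form a nonempty set that carries a model of $\sigma$. Take $\mathcal S$ from the first part of Lemma 2. With new atoms $a$ and $b$, put

$$\phi=\theta_{\mathcal S}\land\mathsf G^+\Big(\Diamond(p_1\land p_2)\to\big(\langle a\rangle\top\land[a](b\land\mathsf G(a\land\neg b))\big)\Big).$$

It suffices to show that $\phi$ is satisfiable over $\mathcal K$ iff $\sigma$ has a finite model.

Assume $C,w,t_0\Vdash\phi$. Let $R$ be the table from Lemma 4, and let $B$ be the set of fixed points of $f_R$. Then $B$ carries a model of $\sigma$. For $s\in I$, the formula $\Diamond(p_1\land p_2)$ is true at $s$ iff $s\in B$.

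For $s\in B$, let $H_s=\|C\oplus|a|_s\|$, which is nonempty. Let $s<s'$ be in $B$. Every timeline in $H_s$ satisfies $a\land\neg b$ at $s'$. So it is in $|a|_{s'}$ but not in $H_{s'}$.

In $\mathsf{Seq}$, it follows that the least rank in $|a|_{s'}$ is smaller than the least rank in $|a|_s$. There are finitely many ranks, so $B$ is finite.

In $\mathsf{Ord}$, the sets $H_s$ are pairwise distinct, and hence so are the sets $|a|_s$ for $s\in B$. For all but finitely many $s\in B$, then, $|a|_s$ is not a default of $C$, and $H_s=\|\,|a|_s;\widehat C\,\|$. The argument about ranks applies to these $s$. So $B$ is finite again.

Conversely, let $\sigma$ have a model of size $k$. As $\mathcal K$ is not bounded, we can choose $T\in\mathcal K$ and $t_0$ so that $I$ has at least $\max(k,2)$ elements. Choose $s_1<\dots<s_k$ in $I$, and a table $R$ such that these are exactly the fixed points of $f_R$.

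Take the timelines $H=R\times\{0,1\}$ as before, with $a$ and $b$ false on them. Add timelines $v_1,\dots,v_k$. On $v_i$, let $a$ hold exactly from $s_i$ on, and let $b$ hold exactly at $s_i$. Give rank $0$ to $H$ and rank $k+1-i$ to $v_i$. Let $C$ be the context of Fact 2, read as a chain in the case of $\mathsf{Ord}$.

In both systems, $\|C\oplus W\|=H$. Also $|a|_{s_i}=\{v_1,\dots,v_i\}$ is not a default of $C$, and $\|C\oplus|a|_{s_i}\|=\{v_i\}$. So $\phi$ is true at $t_0$.

2. Up to isomorphism, $\mathcal K$ has finitely many members. So consider one finite flow $T$ and a formula $\phi$. The *trace* of a timeline records the values of the atoms of $\phi$ at all instants. In a given model, keep one timeline of least rank for each trace. By Fact 2, after any nonempty sequence of updates with antecedents from $\phi$, the expected sets of the old and the new model contain the same traces. By induction, timelines with the same trace satisfy the same subformulas in corresponding contexts. Only the order of the ranks matters. So it suffices to search the finitely many ranked models with at most $2^{|\phi||T|}$ timelines. ∎

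#### A.2.2 The upper bounds in Theorem 3

Fix $\phi$ and $n$. View a model with a context $(D_0,\dots,D_n)$ as a two-sorted first-order structure, with sorts for timelines and instants.

The truth of $\phi$ is defined by a first-order formula $\phi_n(w,t)$, computable from $\phi$ and $n$, in which *$w$ is the only timeline variable*. To obtain it, follow Definition 5, and record each update by its antecedent $\alpha$ and a fresh time variable $s$. Membership of $w$ in an expected set is then a Boolean combination of formulas $w\in|\alpha|_s$ and $w\in D_k$, and of formulas $\exists w\,\delta$, where $\delta$ is a conjunction of these. We write all timeline quantifiers with $\exists w$.

Suppose that $\phi$ is satisfied in a tree model. By the Löwenheim–Skolem theorem, there is an elementary substructure $M_0$ with all the instants and a countable set $W_0$ of timelines. By Fact 1, $M_0$ is a tree model. Satisfaction in countable structures is uniformly $\Delta^1_1$. So satisfiability on tree models is $\Sigma^1_1$.

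For finitely branching trees, we must also account for the branches outside $W_0$. Let $h$ be a branch and $e\subseteq\{0,\dots,n\}$. For a subformula $\exists w\,\chi(w,\bar t)$ of $\phi_n$, evaluate $\chi$ at $h$ by reading $h\in D_k$ as $k\in e$, and by taking the values of its subformulas that begin with $\exists w$ from $M_0$. Call $(h,e)$ *harmless for $M_0$* if, for all such subformulas and all $\bar t$, the truth of $\chi(h,\bar t)$ in this sense implies $M_0\models\exists w\,\chi(w,\bar t)$.

We claim that $\phi$ is satisfiable in a finitely branching tree model iff there are $n$, a labeled finitely branching tree, and a structure $M_0$ on a countable set $W_0$ of its branches, such that:

- $\phi$ is satisfied in $M_0$;
- for every branch $h\notin W_0$, some $(h,e)$ is harmless for $M_0$.

From left to right, take an elementary substructure and the actual memberships of $h$ in the defaults. From right to left, extend the defaults to all branches by choosing harmless pairs. By induction on subformulas, each $\exists w\,\chi$ defines the same relation on $\mathbb N$ in the full model as in $M_0$. Indeed, old witnesses remain witnesses, and a new witness implies an old one. So $\phi$ is still satisfied.

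A finitely branching tree is countable. So all the data can be coded by one set of numbers, and the conditions on them are $\Pi^1_1$. Hence satisfiability is $\Sigma^1_2$.

#### A.2.3 The lower bounds in Theorem 3

The first lower bound is Corollary 1, with the depth given by Theorem 1.

For the second, let $Q\subseteq\mathbb N$ be $\Sigma^1_2$. By Kleene's normal form [Rog67, Chapter 16], there are trees $\mathcal T^Z_e\subseteq\mathbb N^{<\mathbb N}$, uniformly recursive in $e$ and $Z\subseteq\mathbb N$, such that $e\in Q$ iff for some $Z$, the tree $\mathcal T^Z_e$ has no infinite branch.

Fix a recursive bijective coding of finite sequences in which proper prefixes have smaller codes. If $s$ codes a nonempty sequence in $\mathcal T_e^Z$, let $f^Z_e(s)$ be the code of its parent. Otherwise let $f^Z_e(s)=s$. Thus $f^Z_e(s)\le s$.

A *ladder* for a function $f$ is an infinite sequence $s_0<s_1<\cdots$ with $f(s_{i+1})=s_i$ for all $i$. Then $\mathcal T^Z_e$ has an infinite branch iff $f^Z_e$ has a ladder.

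Over $(\mathbb N,<)$, the statement "$f=f^Z_e$ for some $Z$" is existential second-order, uniformly in $e$. Let $\mathcal S$ be a narrow specification for it. With a new atom $a$, put

$$\alpha=(c\land p_2)\lor(\neg c\land\neg a),\qquad\beta=(c\land p_1)\lor(\neg c\land a),$$
$$\phi_e=\theta_{\mathcal S}\land\Box\mathsf G^+(p_1\to a)\land\neg\mathrm{Some}(\alpha,\beta)\land\mathbf A\mathsf F\mathsf G\neg a .$$

We use the version of $\theta_{\mathcal S}$ of depth at most two. We show that $\phi_e$ is satisfiable in a finitely branching tree model iff $e\in Q$. Identify $I$ with $\mathbb N$ by a shift.

First suppose only that $\theta_{\mathcal S}$ holds. Let $H=\|W;C\|$, and let $f$ be the function of its table. As $C$ and $W;C$ satisfy the same formulas, we can apply Lemma 3 to $H$. It shows that $\mathrm{Some}(\alpha,\beta)$ holds iff there are $s'\le s$ such that $H$ contains:

- a $c$-timeline with $x_1=s$ and $x_2=s'$, and
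- a $\neg c$-timeline with $a$ true at $s$ and false at $s'$.

The first condition means $s'=f(s)$. Since $f(s)\le s$, the conjunct $\neg\mathrm{Some}(\alpha,\beta)$ says that on every $\neg c$-timeline of $H$, the set of $a$-instants in $I$ is closed under $f$.

Assume that $\phi_e$ holds in a finitely branching tree model. Then $f=f^Z_e$ for some $Z$. Suppose that $f$ has a ladder $s_0<s_1<\cdots$. For each $i$, Lemma 4 gives a $\neg c$-timeline $h_i\in H$ with $x_1=s_i$. It makes $a$ true at $s_i$, and so at all of $s_0,\dots,s_i$.

By König's lemma, there is a branch $h$ each of whose nodes lies on $h_i$ for infinitely many $i$. Then $h$ makes $a$ true at every $s_i$. This contradicts $\mathbf A\mathsf F\mathsf G\neg a$, which concerns all branches, expected or not. So $f$ has no ladder, and $e\in Q$.

Conversely, assume $e\in Q$. Choose a table $R$ such that $f=f_R$ has no ladder. For each row and color, form the infinite word over the subsets of $\{p_1,\dots,p_n,c,a\}$ that has this row and color, and has $a$ exactly at the positions $x_1,f(x_1),f(f(x_1)),\dots$.

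The finite prefixes of these words form a finitely branching tree. Its root is the empty word, and every other node is labeled by its last letter. Let $t_0=1$, let $H$ be the set of branches given by the original words, and let $C=(H)$. The first three conjuncts of $\phi_e$ hold, by Lemma 4 and the observation above.

In each original word, consecutive $a$-positions $s<s'$ satisfy $f(s')=s$. Every finite part of a branch is a prefix of an original word, so all branches have this property. A branch with infinitely many $a$-positions would therefore give a ladder. So the last conjunct holds as well. This completes the proof of Theorem 3. ∎

### A.3 Proofs about comparisons to ordering semantics

#### A.3.1 Types and profiles

Fix $\phi\in\Phi_\rhd$ with $N$ distinct subformulas. A *type* is a set of subformulas of $\phi$ that respects the truth tables for $\bot$, $\neg$ and $\land$. For types $\tau$ and $\tau'$, write $\tau\to\tau'$ if the following hold for all subformulas of the displayed forms:

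- $\psi\,\mathsf U\,\chi\in\tau$ iff $\tau'$ contains $\chi$, or contains both $\psi$ and $\psi\,\mathsf U\,\chi$;
- $\psi\,\mathsf S\,\chi\in\tau'$ iff $\tau$ contains $\chi$, or contains both $\psi$ and $\psi\,\mathsf S\,\chi$.

A type *settles* $\psi\,\mathsf U\,\chi$ if it contains $\chi$ or omits $\psi\,\mathsf U\,\chi$. A *run* is a sequence $\tau_0\to\tau_1\to\cdots$ in which $\tau_0$ contains no formula $\psi\,\mathsf S\,\chi$, and every $\mathsf U$-subformula is settled infinitely often. As usual, the types along a timeline form a run, and membership in the types of a run obeys the truth clauses for $\mathsf U$ and $\mathsf S$.

A *profile* is a function $m$ from a nonempty set of types to $\mathbb Q$ with the following property. For every $\tau\in\operatorname{dom}m$ and every subformula $\psi\rhd\chi$, we have $\psi\rhd\chi\in\tau$ iff $\chi$ belongs to all types of least $m$-value among the types in $\operatorname{dom}m$ that contain $\psi$.

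**Definition 9 (Certificates).** A *certificate* is a sequence $m_0,\dots,m_l$ of profiles, with an index $k<l$ such that $m_k=m_l$, that meets the following conditions.

(a) No type in $\operatorname{dom}m_0$ contains a formula $\psi\,\mathsf S\,\chi$. Some type in some $\operatorname{dom}m_t$ contains $\phi$.

(b) For $t<l$ and $\tau'\in\operatorname{dom}m_{t+1}$, there is $\tau\in\operatorname{dom}m_t$ with $\tau\to\tau'$ and $m_t(\tau)\le m_{t+1}(\tau')$.

(c) For $t<l$ and $\tau\in\operatorname{dom}m_t$, there is $\tau'\in\operatorname{dom}m_{t+1}$ with $\tau\to\tau'$ and $m_{t+1}(\tau')\le m_t(\tau)$. We call such a step *descending*.

(d) Every $\tau\in\operatorname{dom}m_k$ begins a path of descending steps from $k$ to $l$ on which every $\mathsf U$-subformula is settled.

**Lemma 5.** $\phi$ is satisfiable over $\mathbb N$ if and only if it has a certificate.

*Proof.* Assume that $\phi$ is satisfied. For each type $\tau$ realized at $t$, let $m_t(\tau)$ be the least rank of a timeline having type $\tau$ at $t$. Each $m_t$ is a profile. For (b) and (c), follow a timeline of least rank one step backward or forward.

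There are finitely many ranks, so some profile occurs infinitely often. Let it occur at $k$, where $k$ is later than an instant at which $\phi$ is satisfied.

For $\tau\in\operatorname{dom}m_k$, start on a timeline of least rank with type $\tau$ at $k$, and follow it. Whenever a timeline with the same current type has a strictly smaller rank, switch to one of least rank with that type. At each instant, the value of the current type is the rank of the current timeline. So all steps are descending. There are only finitely many switches. Hence the path eventually follows one timeline, and it settles every $\mathsf U$-subformula. Choose $l>k$ with $m_l=m_k$, large enough for all these finitely many paths.

Conversely, take a certificate. Extend it to all of $\mathbb N$ by repeating the part from $k$ to $l$. For each $t$ and each $\tau\in\operatorname{dom}m_t$, build a run through $\tau$ at $t$. Go backward by (b). Go forward by (c) until a copy of position $k$ is reached, and then concatenate paths from (d). If this run has type $\sigma$ at an instant $s$, then $m_s(\sigma)\le m_t(\tau)$.

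Make one timeline for each pair $(t,\tau)$. Read its atoms from its run, and give it the rank $m_t(\tau)$. Only finitely many values occur. After renaming them in an order-preserving way, they come from a context, by Fact 2.

By the inequality above, the least rank of a timeline whose run has $\sigma$ at $s$ is exactly $m_s(\sigma)$. So, among the timelines whose runs contain $\psi$ at $s$, those of least rank carry exactly the $\psi$-types of least $m_s$-value. By induction on subformulas, truth on a timeline now coincides with membership in the types of its run. By (a), $\phi$ is satisfied. ∎

#### A.3.2 The complexity theorems

*Proof of Theorem 4.* We guess a certificate one profile at a time. We store only:

- the current profile, and a copy of $m_k$ once $k$ has been guessed;
- for each $\tau\in\operatorname{dom}m_k$, the current end of its path and the formulas settled so far;
- whether $\phi$ has occurred.

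We do not store rational values. We store the domains of the profiles, and the total preorder that the values induce on all their entries together. The next profile is guessed by extending this preorder. So at most $3\cdot2^N$ entries are compared at any time.

All conditions on a certificate, including $m_k=m_l$, can be checked from these data. Since $\mathbb Q$ is dense and has no endpoints, each guessed extension can be realized without changing earlier values. So a successful computation gives a certificate, and conversely. By Savitch's theorem, satisfiability over $\mathbb N$ is decidable in space $2^{O(N)}$.

Let $\rho=\neg\mathsf P\top\land\bigwedge_p(\mathbf Ap\lor\mathbf A\neg p)$, where $p$ ranges over the atoms of $\phi$. By Fact 1, $\phi$ is satisfiable in a tree model iff $\phi\land(\rho\lor\mathsf P\rho)$ is satisfiable over $\mathbb N$. This gives the upper bound.

For the lower bound, we use the following known result [HV89, HKK+03]. Satisfiability over $\mathbb N$ is EXPSPACE-hard for formulas built from atoms, Boolean connectives, $\mathsf U$ and the quantifier $\mathbf A$ over all timelines. This logic is known as $\mathsf{PTL}\times\mathsf{S5}$. Its formulas contain no $\mathsf S$, so the bound carries over to tree models as in Corollary 1. ∎

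*Proof of Theorem 5.* For the lower bound, take a formula of $\mathsf{PTL}\times\mathsf{S5}$. Replace an innermost subformula $\mathbf A\beta$ by a new atom $q$, and add the conjunct

$$\mathsf G^+\big((\mathbf A\beta\land\mathbf Aq)\lor(\neg\mathbf A\beta\land\mathbf A\neg q)\big).$$

Doing this for each occurrence of $\mathbf A$ in the original formula gives an equisatisfiable flat formula of polynomial size.

For the upper bound, we translate tame formulas into $\Phi_\rhd$. The translation $\mathrm{tr}_L$ carries a list $L=(\gamma_1,\dots,\gamma_d)$ of tense formulas, which is empty at the start. It will satisfy

$$C,w,t\Vdash\mathrm{tr}_L(\psi)\iff(|\gamma_1|_t;\dots;|\gamma_d|_t;C),w,t\Vdash\psi.\tag{$*$}$$

It leaves tense formulas unchanged and commutes with the Boolean connectives. If $L$ is empty, it commutes with $\mathsf U$ and $\mathsf S$. By tameness, the only remaining temporal cases are

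$$\mathrm{tr}_L(\mathsf X\psi)=\mathsf X\,\mathrm{tr}_{\mathsf YL}(\psi),\qquad\mathrm{tr}_L(\mathsf Y\psi)=\mathsf Y\,\mathrm{tr}_{\mathsf XL}(\psi).$$

Here an operator in front of $L$ is applied to each of its members. These clauses preserve $(*)$, because $|\mathsf Y\gamma|_{t+1}=|\gamma|_t$, and $|\mathsf X\gamma|_{t-1}=|\gamma|_t$ for $t>0$.

For $[\alpha]\psi$, let $\delta_0=\alpha$, let $\delta_i=\delta_{i-1}\land\gamma_i$, and let $\psi'=\mathrm{tr}_{(\alpha,\gamma_1,\dots,\gamma_d)}(\psi)$. Put

$$\mathrm{tr}_L([\alpha]\psi)=(\delta_d\rhd\psi')\land\bigwedge_{i<d}\big(\mathbf A\neg\delta_{i+1}\to\mathbf A(\delta_i\to\psi')\big).$$

If $|\delta_d|_t\ne\emptyset$, this says that $\psi'$ holds throughout $\min(|\delta_d|_t)$. Otherwise it says that $\psi'$ holds throughout the last nonempty $|\delta_i|_t$, if there is one. So $(*)$ follows from Fact 2.

Each occurrence of a subformula is translated with just one list, and that list has polynomial size. So the translation has polynomially many distinct subformulas. The space bound in the proof of Theorem 4 depends only on this number. Hence validity of tame formulas is in EXPSPACE. ∎
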